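\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{claim}[thm]{Claim}

\newcommand{\Target}{\textup{\textsc{TargetSeqThiele}}}
\newcommand{\Fit}{\textup{\textsc{FitSeqThiele}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\sym}[1]{\langle #1\rangle}

\title{\bf The Fine-Grained Complexity of\\ Fitting Sequential Thiele Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to fit a sequential Thiele rule to data. Such a rule elects a committee of $k$ alternatives greedily, guided by a vector of weights. Caragiannis and Fehrs decide whether some non-trivial weights make a given committee win a given election by solving $k!$ linear programs. We prove that, under the Strong Exponential Time Hypothesis (SETH), the factor $k!$ cannot be improved to $(k!)^{1-\gamma}$ for any $\gamma>0$. More generally, we give an explicit function $T(k,s)$ such that $s$ examples can be fitted in time $T^{1+o(1)}$ but, under SETH, not in time $T^{1-\gamma}$, up to factors polynomial in the input size. The lower bound holds for every regularly growing number of examples $s=s(k)$, including constants, polynomials, and $2^k$. To first order in the exponent, $T$ equals $(k/s)^{sk}$ for $s=o(k)$ and $(4e)^{k^2/4}s^k$ for $s\geq k$. When $s$ is unrestricted, the problem is $\mathsf{W}[1]$-hard in $k$. Finally, under the randomized Exponential Time Hypothesis, a PAC learner that outputs a sequential Thiele rule needs time $2^{\Omega(k^2)}$, even with only $k+1$ alternatives.
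\end{abstract}

\section{Introduction}
Greedy voting rules are attractive because they are easy to run. For many approval-based multiwinner rules, finding a committee of maximum score is $\mathsf{NP}$-hard. The {\em sequential Thiele rules} avoid this difficulty by filling the $k$ seats one at a time, always with an alternative of largest marginal score~\citep{LS23}. Each of them is described by $k$ weights, which say how much an approval counts when the voter already has $0,1,\dots,k-1$ representatives. Somebody, however, has to choose these weights.

\citet{CF22} proposed to learn them from {\em examples}, that is, from elections together with the committees that should win them. They showed that polynomially many examples suffice, both for sequential Thiele rules and for the score-maximizing {\em approval-based committee scoring} (ABCS) rules. They then asked whether a {\em single} example can be explained by a non-trivial rule, and here the two classes behave differently. For ABCS rules, the question is $\mathsf{coW}[1]$-hard in $k$. For sequential Thiele rules, where it is called \Target, it is $\mathsf{NP}$-hard but fixed-parameter tractable: one solves a linear program for each of the $k!$ orders in which the committee might be elected.

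This algorithm looks wasteful. Marginal scores depend on the {\em set} of alternatives elected so far and not on their order. So, when the weights are known, dynamic programming over $2^k$ sets decides whether the committee wins. Moreover, learning needs many examples, and for $s$ of them the algorithm solves $(k!)^s$ linear programs. How much of this work is necessary?

\subsection{Our contribution and techniques}
We answer this question, assuming the Strong Exponential Time Hypothesis (SETH). Let \Fit\ be the problem of deciding whether one non-trivial rule makes each of $s$ given committees winning, possibly with ties, in the corresponding profile. We define an explicit product of multinomial coefficients $T=T(k,s)$. Up to a factor $1+o(1)$ in the exponent, it behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
examples & $s=1$ & $s=o(k)$ & $s=\Theta(k)$ & $s\geq k$\\\hline
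$T(k,s)$ & $k!$ & $(k/s)^{sk}$ & $2^{\Theta(k^2)}$ & $(4e)^{k^2/4}\,s^k$
\end{tabular}
\end{center}

We first solve \Fit\ in time $T^{1+o(1)}$, up to a polynomial factor (Section~\ref{sec:upper}). The algorithm does not guess complete orders. It guesses only $k-1$ intermediate subcommittees in total, over all the examples.

Our main result is the matching lower bound (Section~\ref{sec:lower}). Under SETH, time $T^{1-\gamma}$ is impossible for every $\gamma>0$ and every number of examples $s=s(k)$ that satisfies a mild regularity condition. In particular, {\em the $k!$ algorithm of Caragiannis and Fehrs is essentially optimal under SETH}. This remains true when every fitting rule is promised to have, after scaling, weights within $4^{-k}$ of those of sequential proportional approval voting. The proof constructs profiles in which the weights must record how ties among committee members were broken. We keep a large family of records that is in convex position. Linear inequalities can then exclude any chosen combination of partial records, and so they can express the clauses of a formula. The same profiles show that \Fit\ is $\mathsf{W}[1]$-hard in $k$. Thus, fixed-parameter tractability is unlikely to extend to an unrestricted number of examples.

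These hard instances have many alternatives, and their target committees need not be the only winners. A second reduction removes both features, at the price of an unspecified constant in the exponent (Section~\ref{sec:pac}). Under the randomized Exponential Time Hypothesis, it shows that a PAC learner that outputs a sequential Thiele rule needs time $2^{\Omega(k^2)}$ even with $k+1$ alternatives. ABCS rules are learnable in polynomial time in this setting. So, the greedy rules can be much harder to learn than the rules they were meant to simplify.

\subsection{Related work}
The closest work is that of \citet{CF22}. Their algorithm and their $\mathsf{NP}$-hardness proof (Theorems 22 and 27 of the full version) are the best bounds for \Target\ that we know of. The PAC learning of voting rules goes back to \citet{PZPR09}. More recently, \citet{X25} obtained sample complexity bounds for broad classes of multiwinner rules. Our concern is running time.

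Other complexity results treat the rule as known. \citet{JF23} prove that deciding whether the winning committee is unique is $\mathsf{coNP}$-complete for concave sequential Thiele rules other than approval voting, and fixed-parameter tractable in $k$. \citet{FHH25} show that sequential Thiele rules can be hard to parallelize. \citet{SVX22} give SETH-tight bounds for non-sequential Thiele rules on nearly structured profiles.

We borrow several techniques. Lower bounds of the form $k^{\Omega(k)}$ through permutation problems were developed by \citet{LMS18}; see \citet{BM26} for a recent use of such a problem under SETH. Splitting the variables of a formula into a constant number of groups is standard~\citep{PW10}. Finding many integer points on a sphere by the pigeonhole principle is the idea of \citet{B46}. Our $\mathsf{W}[1]$-hardness proof resembles those for geometric problems parameterized by the dimension~\citep{GKRW09}. Section~\ref{sec:pac} uses bit extraction, known from VC-dimension lower bounds~\citep{BMM98}, and the passage from consistency problems to learning due to \citet{PV88}.

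\subsection{Roadmap}
Section~\ref{sec:prelim} defines the rules and the fitting problem. Section~\ref{sec:background} states the complexity assumptions and estimates $T$. The results are proved in Sections~\ref{sec:upper}--\ref{sec:pac}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Let $\Sigma$ be a set of $m$ alternatives, and let $1<k<m$. We write $[t]=\{1,\dots,t\}$. A {\em vote} is a non-empty proper subset of $\Sigma$, a {\em profile} is a list of votes, and a {\em committee} is a subset of $\Sigma$ of size $k$.

A sequential Thiele rule is given by a vector $w=(w_0,\dots,w_{k-1})$ of non-negative weights. In terms of a non-decreasing scoring function $f$ with $f(0)=0$, these are $w_j=f(j+1)-f(j)$. The rule is {\em trivial} if $w=0$. Sequential proportional approval voting has $w_j=1/(j+1)$. For a set $S$ of fewer than $k$ alternatives, the {\em score increase} of $a\notin S$ in profile $P$ is
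\[
\Delta_w(S,a,P)=\sum_{\sigma\in P:\,a\in\sigma}w_{|\sigma\cap S|}.
\]
This is a linear function of $w_0,\dots,w_{|S|}$ alone.

The {\em prefixes} of an ordering $(c_1,\dots,c_k)$ of a committee are the sets $S_t=\{c_1,\dots,c_t\}$ for $0\leq t<k$. The ordering is {\em valid} if each $c_{t+1}$ maximizes $\Delta_w(S_t,a,P)$ over $a\notin S_t$. A committee is {\em winning} if it has a valid ordering. Scaling $w$ by a positive number does not change the rule. For given rational weights, dynamic programming over the subsets of a committee decides whether it is winning, in time $2^k$ times a polynomial.

\begin{defn}[\Fit]
The input consists of $s$ examples $(P_1,C_1),\dots,(P_s,C_s)$, each a profile and a committee of size $k$ over $\Sigma$. A rule {\em fits} them if $C_i$ is winning in $P_i$ for every $i\in[s]$. The question is whether some non-trivial rule fits.
\end{defn}
The case $s=1$ is \Target. We denote the input size by $|I|$. Votes are listed one by one, so our lower bounds do not depend on a succinct encoding of multiplicities.

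\section{Fine-Grained Complexity Background}\label{sec:background}
We use two standard assumptions~\citep{IP01}. SETH states that for every $\gamma>0$ there is an $r$ such that satisfiability of $r$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$. The {\em randomized Exponential Time Hypothesis} states that, for some $c_0>0$, no bounded-error randomized algorithm decides satisfiability of $3$-CNF formulas in time $O(2^{c_0\nu})$. We assume that formulas have no repeated clauses.

\begin{defn}[the time bound]\label{defn:T}
For $1\leq i\leq\min\{s,k-1\}$, let $p_i=\lceil (k-i)/s\rceil$. Let $M_i$ be the maximum of $k!/(g_1!\cdots g_{p_i+1}!)$ over all positive integers $g_1,\dots,g_{p_i+1}$ with sum $k$ and $g_{p_i+1}\leq i$. Define
\[
T=T(k,s)=s^{k-1}\prod_{i=1}^{\min\{s,k-1\}}M_i.
\]
\end{defn}

\begin{lemma}\label{lem:T}
We have $T(k,1)=k!$. Furthermore:
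\begin{itemize}
\item If $s<k$, then $\ln T=sk\ln(k/s)+O(sk)$ and $\ln T=\Theta(sk\ln(ek/s))$.
\item If $s\geq k$, then $\ln T=\frac{k^2}{4}\ln(4e)+(k-1)\ln s+O(k\ln k)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s=1$, there are $k$ parts, all equal to $1$. For $s<k$, we have $M_i\leq(p_i+1)^k\leq(3k/s)^k$. Taking the last part equal to $i$ and all other parts at most $s$ gives $M_i\geq k!/s^k\geq(k/(es))^k$. This proves both estimates, except for the lower bound in the second one when $s>k/e^2$. In that range, take the last part equal to $g=\min\{i,\lfloor k/2\rfloor\}$. Then $M_i\geq\binom kg\geq2^{i/2}$, so $\ln T=\Omega(s^2)=\Omega(k^2)$.

For $s\geq k$, we have $p_i=1$ and $M_i=\binom{k}{\min\{i,\lfloor k/2\rfloor\}}$. Stirling's formula gives $\ln M_i=k\mathcal H(\min\{i/k,1/2\})+O(\ln k)$, where $\mathcal H(x)=-x\ln x-(1-x)\ln(1-x)$. It remains to sum over $i$, using $\int_0^{1/2}\mathcal H(x)\,dx+\frac12\ln2=\frac14\ln(4e)$.
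\end{proof}

Throughout, $o(1)$ in an exponent of $T$ is a quantity of either sign that tends to $0$ as $k\to\infty$, uniformly in $s$. We will use the following estimates:
\begin{align}
&2^k,\ s,\text{ and }k^{\min\{s,k\}}\text{ are }T^{o(1)};\qquad s^k=T^{o(1)}\text{ if }s<k;\label{eq:small}\\
&k^k=T^{o(1)}\text{ if }s>\ln k;\qquad (k!)^s=T^{1+o(1)}\text{ if }s\leq\ln k.\label{eq:regimes}
\end{align}
To verify them, note that $s\ln(ek/s)$ increases on $[1,k]$. So, Lemma~\ref{lem:T} gives $\ln T=\Omega(k\ln k)$ for all $s$, and $\ln T=\Omega(k\ln^2k)$ for $s>\ln k$. We also have $\ln T=\Omega(k\min\{s,k\})$ and $T\geq s^{k-1}$. For $s<k$, comparing $s$ with $\sqrt k$ shows that $\ln s/(s\ln(ek/s))\leq\max\{2/\ln k,\ln k/\sqrt k\}$. Finally, $\ln T=(1+o(1))sk\ln k$ for $s\leq\ln k$.

\section{An Algorithm for \Fit}\label{sec:upper}
We begin with the upper bound, which also explains the definition of $T$.

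\begin{thm}\label{thm:upper}
\Fit\ can be solved in time $T(k,s)^{1+o(1)}\cdot\poly(|I|)$. Within this time, a non-trivial fitting rule is found if there is one.
\end{thm}

A {\em checkpoint} is a pair $(i,S)$ with $i\in[s]$ and $S\subsetneq C_i$. Its {\em level} is $|S|$. A {\em step} is a checkpoint together with an alternative $c\in C_i\setminus S$. The inequalities of this step are
\[
\Delta_w(S,c,P_i)\geq\Delta_w(S,a,P_i)\qquad\text{for all }a\in\Sigma\setminus S.
\]
A {\em skeleton} is a set of $k-1$ checkpoints with two properties: the sets that belong to the same example are nested, and for every $t\geq0$ at most $t$ checkpoints have level at most $t$. For $0\leq z<k$, let $Q_z$ be the set of rules with $w_0=\dots=w_{z-1}=0$ and $w_z=1$.

\begin{lemma}\label{lem:basis}
Suppose that a non-trivial rule fits. Then there are an index $z$ and $k-1$ steps, whose checkpoints form a skeleton, such that the lexicographically smallest point of $Q_z$ satisfying the inequalities of these steps fits all examples.
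\end{lemma}

\begin{proof}
Scale a non-trivial fitting rule so that it lies in some $Q_z$, and fix a valid ordering for each example. Let $\mathcal L$ consist of the inequalities of all $sk$ steps of these orderings. Let $w^*$ be the lexicographically smallest point of $Q_z$ that satisfies $\mathcal L$. It fits all examples.

Regard $w_{z+1},\dots,w_{k-1}$ as the variables. Each subsystem of $\mathcal L$ defines a non-empty pointed polyhedron in $Q_z$, and these polyhedra have finitely many vertices in total. Hence, for a sufficiently small $\theta>0$, the unique minimizer of $\sum_j\theta^jw_j$ on each of them is its lexicographically smallest point.

Take a basic optimal dual solution of this linear program for the full system $\mathcal L$. Keep the inequalities of $\mathcal L$ whose multipliers are positive. Dropping the others does not change the optimal value over $Q_z$, and the kept inequalities have linearly independent coefficient vectors. Inequalities of level at most $t$ involve only the variables $w_{z+1},\dots,w_t$, so at most $t$ of them are kept. Thus, the set $B$ of checkpoints of the kept inequalities has both properties of a skeleton, and $|B|\leq k-1$.

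If $|B|<k-1$, let $t$ be the largest integer such that exactly $t$ members of $B$ have level at most $t$. Then $0\leq t\leq k-2$, and no member has level $t+1$. Adding the prefix of size $t+1$ of the first ordering preserves both properties. We repeat this until $B$ is a skeleton. The inequalities of its steps form a subsystem of $\mathcal L$ that includes the kept ones. So, $w^*$ is the minimizer for this subsystem too.
\end{proof}

\begin{lemma}\label{lem:count}
There are at most $e^kT$ skeletons, and they can be listed in time $e^kT\cdot\poly(|I|)$.
\end{lemma}

\begin{proof}
The {\em shape} of a skeleton is the set of pairs $(i,|S|)$ over its checkpoints $(i,S)$. There are at most $\binom{s(k-1)}{k-1}\leq(es)^{k-1}$ shapes. We list the skeletons shape by shape, so it suffices to show that each shape has at most $\prod_iM_i$ of them.

Fix a shape and sort its levels as $t_1\leq\dots\leq t_{k-1}$. Then $t_j\geq j$. Set $t_j=0$ for $j\leq0$ and $t_j=k$ for $j\geq k$. The levels of each example cut $[0,k]$ into intervals. The number of skeletons of this shape is $(k!)^s$ divided by the product of the factorials of all interval lengths.

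Pool the intervals of all examples. Whenever two of them are $[a,b']$ and $[a',b]$ with $a<a'\leq b<b'$, replace them by $[a,b]$ and $[a',b']$. The new lengths have the same sum as the old ones and lie strictly between them. So, the product of factorials does not increase, and the sum of squared lengths decreases. The process therefore ends. At that point, left and right endpoints are matched in sorted order, that is, the intervals are $[t_j,t_{j+s}]$ for $1-s\leq j\leq k-1$.

For $i\in[s]$, the intervals with $j\equiv k-i\pmod s$ partition $[0,k]$. If $i\geq k$, there is one such interval, and its multinomial coefficient is $1$. Otherwise, there are $p_i+1$ of them. Their lengths are positive, since no level occurs more than $s$ times, and the last length is $k-t_{k-i}\leq i$. So, their multinomial coefficient is at most $M_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
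If $s\leq\ln k$, we follow \citet{CF22} and solve a linear program for each of the $(k!)^s$ tuples of orderings. Otherwise, we try every $z$, every skeleton, and each of the at most $k^{k-1}$ ways of extending its checkpoints to steps. We compute the lexicographically smallest feasible point, if any, by linear programming, and test whether it fits by dynamic programming. By Lemmas~\ref{lem:basis} and~\ref{lem:count}, this is correct and takes time $k^{O(k)}T\cdot\poly(|I|)$. In both cases, the bound follows from~\eqref{eq:regimes}.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
Call a positive integer function $s(k)$ {\em regular} if it is computable in time $\poly(k,s(k))$ and $\ln T(k+1,s(k+1))=O(\ln T(k,s(k)))$. By Lemma~\ref{lem:T}, constants, $2^k$, and the functions $\lceil\alpha k\rceil$ and $\lceil k^\alpha\rceil$ for rational $\alpha>0$ are all regular.

\begin{thm}\label{thm:lower}
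Assume SETH. Let $s(k)$ be regular and let $\gamma>0$. No algorithm solves \Fit\ on the instances with $s=s(k)$ examples in time $T(k,s)^{1-\gamma}\cdot\poly(|I|)$. This holds even under the promise that every non-trivial fitting rule satisfies
\begin{equation}\label{eq:pav}
w_0>w_1>\dots>w_{k-1}>0\qquad\text{and}\qquad\left|\frac{w_j}{w_0}-\frac1{j+1}\right|\leq4^{-k}\text{ for all }j.
\end{equation}
In particular, \Target\ cannot be solved in time $(k!)^{1-\gamma}\cdot\poly(|I|)$.
\end{thm}

The proof has three parts. We show that profiles can impose linear inequalities that apply only when a specified set is a prefix (Lemma~\ref{lem:sim}). We use such inequalities to confine the weights to $T^{1+o(1)}$ points with a product structure (Lemma~\ref{lem:record}). We then let these points represent truth assignments (Lemma~\ref{lem:reduction}).

\subsection{From guarded inequalities to profiles}
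\begin{defn}[guarded system]
A guarded system with positive integer parameters $k,s,X$ is a list of triples $(i,S,\ell)$. Here $i\in[s]$, $1\in S\subsetneq[k]$, and $\ell(x)=\alpha_0+\sum_{j=1}^{|S|}\alpha_jx_j$ has integer coefficients. A point $x\in[0,X]^{k-1}$ is a {\em solution} if there are orderings $\pi_1,\dots,\pi_s$ of $[k]$, each starting with $1$, such that $\ell(x)\leq0$ for every triple $(i,S,\ell)$ in which $S$ is a prefix of $\pi_i$.
\end{defn}
We say that the inequality $\ell(x)\leq0$ is {\em attached} to $S$ in example $i$. An equation is attached as two inequalities. We {\em forbid} a set by attaching $1\leq0$ to it. We impose an inequality {\em globally} by attaching it, in the first example, to all $k-1$ sets of size $k-1$ that contain $1$. A global inequality may involve all variables and holds in every solution.

\begin{lemma}\label{lem:sim}
Consider a guarded system with $L$ triples, in which $X$ and the absolute values of all coefficients are at most $A$. In time $\poly(2^k,s,L,A)$, one can construct an instance of \Fit\ with committee size $k$ and $s$ examples that has a non-trivial fitting rule if and only if the system has a solution. Every such rule satisfies~\eqref{eq:pav}.
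\end{lemma}

\begin{proof}
First, impose $0\leq x_j\leq X$ globally for all $j$. Let $K=4^k(X+1)$ and $b_j=\lfloor K/(j+1)\rfloor$, and define
\[
w(x)=(K,\ b_1+x_1,\ \dots,\ b_{k-1}+x_{k-1}).
\]
For $0\leq j\leq k-2$, the integer $b_j-b_{j+1}$ exceeds $K/k^2-1\geq X$. Hence, for $x\in[0,X]^{k-1}$, consecutive weights of $w(x)$ decrease by at least $1$. Also, $|w_j(x)/K-1/(j+1)|\leq(X+1)/K=4^{-k}$, so $w(x)$ satisfies~\eqref{eq:pav}.

The committee of every example is $[k]$. Profile $P_i$ has further alternatives that we call {\em challengers}. A challenger $a$ is described by a formal sum $D_a=\sum_{U\subseteq[k]}\lambda_a(U)\sym U$ with integer coefficients. Given a rule $w$ and a set $S\subsetneq[k]$, let $D_a(S)$ be the number obtained by replacing each $\sym U$ by $w_{|U\cap S|}$. There is one challenger $y$ with $D_y=\sym{[k]}-\sym\emptyset$, so that $D_y(S)=w_{|S|}-w_0$.

There is also a challenger $a$ for each triple $(i,S_a,\ell)$ of example $i$. Let $\alpha'_0=\alpha_0-\sum_{j\geq1}\alpha_jb_j$ and $\alpha'_j=K\alpha_j$ for $j\geq1$, so that $\sum_j\alpha'_jw_j(x)=K\ell(x)$. Let $N_a=K\sum_j|\alpha'_j|$. For $0\leq j\leq|S_a|$, choose $U_j\subseteq S_a$ of size $j$, and set
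\[
D_a=\sum_{j=0}^{|S_a|}\alpha'_j\sym{U_j}-N_a\left(\sum_{c\in S_a}\big(\sym{\{c\}}-\sym{\{1\}}\big)+\sum_{c\in[k]\setminus S_a}\big(\sym\emptyset-\sym{\{c\}}\big)\right).
\]
If $1\in S$, the large parenthesis evaluates to $(w_0-w_1)\,|S\mathbin{\triangle}S_a|$. Under the rule $w(x)$, we therefore have
\begin{align}
D_a(S_a)&=K\ell(x)&&\text{for every }x,\label{eq:on}\\
D_a(S)&\leq0&&\text{if }x\in[0,X]^{k-1},\ 1\in S,\text{ and }S\neq S_a.\label{eq:off}
\end{align}

Let $\mu\geq1$ be the maximum of all $|\lambda_a(U)|$. Profile $P_i$ has two parts.
\begin{itemize}
\item Part 1 has $2\mu$ votes for every $U\subseteq[k]$. Each of them initially consists of $U$ and a dummy alternative that appears nowhere else. Each challenger $a$ is then added to $\mu+\lambda_a(U)$ of these votes.
\item Part 2 has $2^{k+1}\mu$ copies of the vote $\{1\}$.
\end{itemize}
The set $\Sigma$ contains the alternatives of all profiles. Those that do not appear in $P_i$ have score increase $0$ there. The construction takes the stated time.

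For $S\subsetneq[k]$, let $\Gamma(S)=\mu\sum_{U\subseteq[k]}w_{|U\cap S|}$. The score increase of a challenger $a$ is $\Gamma(S)+D_a(S)$. For $c\in[k]\setminus S$, the score increase from part 1 is $2\mu\sum_{U\ni c}w_{|U\cap S|}=\Gamma(S)$, because $U$ and $U\setminus\{c\}$ meet $S$ in the same set. Part 2 adds $2^{k+1}\mu w_0$ for $c=1$.

Suppose that a non-trivial rule $w$ fits. If $w_0=0$, every unelected committee member has score increase $\Gamma(S)$. Comparison with $y$ along a valid ordering then gives $w_t\leq0$ for all $t$, a contradiction. So, after scaling, $w=w(x)$ for some real vector $x$. Alternative $1$ appears in $3\cdot2^k\mu$ votes and every other alternative in at most $2^{k+1}\mu$, so valid orderings start with $1$. Fix a valid ordering $\pi_i$ for each example. If $a$ is a challenger in $P_i$ and $S_a$ is a prefix of $\pi_i$, then $D_a(S_a)\leq0$, which by~\eqref{eq:on} means $\ell(x)\leq0$. This includes the global inequalities $0\leq x_j\leq X$. Hence, $x$ is a solution and $w$ satisfies~\eqref{eq:pav}.

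Conversely, let $x$ be a solution with orderings $\pi_1,\dots,\pi_s$, and use the rule $w(x)$. Alternative $1$ is elected first. At each later prefix $S$ of $\pi_i$, all unelected committee members have score increase $\Gamma(S)\geq w_0$, while a dummy has at most $w_0$. We have $D_y(S)\leq0$, and~\eqref{eq:on} and~\eqref{eq:off} give $D_a(S)\leq0$ for the other challengers. So, $\pi_i$ is valid.
\end{proof}

\subsection{Recording prefixes in the weights}
Let $R=s2^k$ and $\Lambda=kR^3$. For an integer $a\geq0$, define $\code(a)=\Lambda a+a^2$. This function is strictly increasing, and we apply it to vectors coordinatewise. Set $X=\code(R)$. By~\eqref{eq:small}, all of $R$, $\Lambda$, and $X$ are $T^{o(1)}$.

\begin{lemma}\label{lem:record}
Fix an integer $q\geq1$. For all sufficiently large $k$ and all $s$, one can construct in time $T^{1/q+o(1)}$
\begin{itemize}
\item a partition of $[k-1]$ into blocks $J_1,\dots,J_q$,
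\item sets $V_b\subseteq\{0,\dots,R-1\}^{J_b}$ with $|V_b|=T^{1/q+o(1)}$ for $b\in[q]$, and
\item a guarded system with parameters $k,s,X$, with $T^{o(1)}$ triples and coefficients of absolute value at most $X$,
\end{itemize}
whose solutions are exactly the points $\code(a)$ with $a\in V_1\times\dots\times V_q$.
\end{lemma}

\begin{proof}
Consider a sequence of numbers in $[1,R]$ with product $\Pi=T^{1+o(1)}$. For $b=1,\dots,q-1$, cut it after the first position where the running product reaches $\Pi^{b/q}$. Each of the $q$ pieces has product within a factor $R$ of $\Pi^{1/q}$, hence equal to $T^{1/q+o(1)}$. For large $k$, no piece is empty. We call this a {\em balanced cut}.

\medskip\noindent{\em Case 1: $s<k$.}
For $i\in[s]$, take parts that attain $M_i$ in Definition~\ref{defn:T}, arranged so that $g_1\geq\dots\geq g_{p_i}$. For $h\in[p_i]$, define
\[
t(i,h)=g_1+\dots+g_h\qquad\text{and}\qquad j(i,h)=k-i-(p_i-h)s.
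\]
Every index in $[k-1]$ equals $j(i,h)$ for exactly one pair $(i,h)$. Since $g_1+\dots+g_{p_i}\geq k-i$ and $(k-i)/p_i\leq s$, we have
\[
k>t(i,h)\geq h(k-i)/p_i\geq j(i,h).
\]
So, in example $i$, we may attach to every set $S\ni1$ of size $t(i,h)$ the equation
\[
x_{j(i,h)}=\code\Big(\sum_{c\in S}2^{c-1}\Big).
\]
Solutions now correspond bijectively to the ways of choosing, for each $i$, nested sets of sizes $t(i,1),\dots,t(i,p_i)$ that contain $1$.

Let $\beta(i,h)\leq2^k$ be the number of choices for the $h$-th set of example $i$, given the earlier ones. Then $\prod_h\beta(i,h)=M_i\,t(i,1)/k$. So, the product of all $\beta(i,h)$ lies between $T/(s^kk^s)$ and $T$, and it equals $T^{1+o(1)}$ by~\eqref{eq:small}. List the pairs $(i,h)$ lexicographically and make a balanced cut. Block $J_b$ consists of the indices $j(i,h)$ of the $b$-th piece.

For the last pair $(i,h)$ of each piece, forbid in example $i$ every set $S\ni1$ of size $t(i,h)$ other than $[t(i,h)]$. The only link between a piece and the next one is that this set may have to be contained in the following set. As this set is now fixed, the choices in different pieces are independent. Let $V_b$ be the set of integer vectors recorded by the choices in piece $b$.

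Given the fixed sets of the earlier pieces, and before its own last set is fixed, piece $b$ has $T^{1/q+o(1)}$ choices. By symmetry, all possible values of its last set occur equally often. There are at most $2^k$ such values, and $[t(i,h)]$ is among them. Hence, $|V_b|=T^{1/q+o(1)}$.

\medskip\noindent{\em Case 2: $s\geq k$.}
Give each variable $x_j$ its own $u=\lfloor s/(k-1)\rfloor\geq s/(2k)$ examples. Leftover examples get no triples. Let $t_j=\max\{j,\lceil k/2\rceil\}$, so that $\binom k{t_j}=M_{k-j}\geq k$. Write the number of sets $S\ni1$ of size $t_j$ as $n_j+2$. This number is at least $M_{k-j}/2$, so $M_{k-j}/4\leq n_j\leq M_{k-j}$ for $k\geq8$. In the $h$-th example of $x_j$, use these sets as follows.
\begin{itemize}
\item For each integer $a$ with $(h-1)n_j\leq a<hn_j$, attach $x_j=\code(a)$ to a separate set.
\item To one further set, the {\em lower exit}, attach $x_j\leq\code((h-1)n_j-1)$. If $h=1$, forbid this set instead.
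\item To the last set, the {\em upper exit}, attach $x_j\geq\code(hn_j)$. If $h=u$, forbid this set instead.
\end{itemize}
Every value $x_j=\code(a)$ with $0\leq a<un_j$ is possible: one example uses its equation, and the others use an exit. Conversely, suppose that all $u$ examples use an exit. The first one uses its upper exit. This excludes the lower exit of the second one, and so on. The last example would have to use its upper exit, which is forbidden. Hence, $x_j$ has exactly the $un_j\leq R$ possible values above, independently of the other variables.

The product of the numbers $un_j$ lies between $T/(8k)^k$ and $T$, so it equals $T^{1+o(1)}$ by~\eqref{eq:small}. A balanced cut gives the blocks, and we let $V_b=\prod_{j\in J_b}\{0,\dots,un_j-1\}$.

In both cases, there are $O(s2^k)$ triples, and direct enumeration lists each $V_b$ in the stated time.
\end{proof}

\subsection{Encoding a formula}
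The next lemma is unconditional. It says that $s$ examples can encode almost $\log_2T$ boolean variables in an instance that is much smaller than $T$.

\begin{lemma}\label{lem:reduction}
For every $r\geq1$ and $\eta\in(0,1)$, there is a $k_0$ with the following property. Given $k\geq k_0$, $s\geq1$, and an $r$-CNF formula $\phi$ with $\nu\leq(1-\eta)\log_2T(k,s)$ variables, one can construct in time $T^\eta$ an instance of \Fit\ with committee size $k$ and $s$ examples that has a non-trivial fitting rule if and only if $\phi$ is satisfiable. Every such rule satisfies~\eqref{eq:pav}.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:record} with a constant $q$ that we choose at the end. For $a\in V_b$, the sum $\sum_{j\in J_b}\code(a_j)$ takes at most $kX$ values. Let $\tau_b$ be the most frequent value, and let $W_b\subseteq V_b$ be the set on which it is taken. Then $|W_b|=T^{1/q+o(1)}$. Impose $\sum_{j\in J_b}x_j=\tau_b$ globally for each $b$. The solutions are now the points $\code(a)$ with $a\in W_1\times\dots\times W_q$.

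For $a\in W_b$, we have $\|a\|^2\equiv\tau_b\pmod\Lambda$ and $\|a\|^2<\Lambda$. So, all vectors in $W_b$ have the same squared Euclidean norm $\rho_b$. This is the purpose of the quadratic term in the code.

\begin{claim}\label{claim:cut}
Let $B\subseteq[q]$, and let $v^b\in W_b$ for each $b\in B$. Let $x=\code(a)$, where $a=(a^1,\dots,a^q)\in W_1\times\dots\times W_q$. Then $x$ violates
\begin{equation}\label{eq:cut}
\sum_{b\in B}\sum_{j\in J_b}v^b_jx_j\leq\Lambda\sum_{b\in B}\rho_b-1
\end{equation}
if and only if $a^b=v^b$ for all $b\in B$.
\end{claim}

\begin{proof}
The left-hand side equals $\Lambda\sum_{b\in B}v^b\cdot a^b+\sum_{b\in B}\sum_{j\in J_b}v^b_j(a^b_j)^2$. The second term lies in $[0,\Lambda-1]$. The integer $v^b\cdot a^b=\rho_b-\|v^b-a^b\|^2/2$ equals $\rho_b$ if $a^b=v^b$, and it is at most $\rho_b-1$ otherwise.
\end{proof}

Split the variables of $\phi$ into $q$ groups of size at most $\lceil\nu/q\rceil$. For large $k$, we have $2^{\lceil\nu/q\rceil}\leq2T^{(1-\eta)/q}\leq|W_b|$. So, we can fix a surjection from $W_b$ onto the truth assignments of group $b$. For each clause, let $B$ be the set of at most $r$ groups that it meets. Impose~\eqref{eq:cut} globally for every tuple $(v^b)_{b\in B}$ whose assignments falsify the clause. By Claim~\ref{claim:cut}, the remaining solutions are exactly those that represent satisfying assignments of $\phi$.

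There are at most $(2\nu+1)^r=T^{o(1)}$ clauses. Hence, the system has at most $T^{r/q+o(1)}$ triples, and its coefficients have absolute value at most $\poly(k,R)=T^{o(1)}$. Now apply Lemma~\ref{lem:sim}. The whole construction takes time at most $T^{c_1r/q+o(1)}$ for an absolute constant $c_1$. It suffices to choose $q>c_1r/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm runs in time $O(T^{1-\gamma}|I|^c)$, where we may assume that $\gamma<1\leq c$. Let $\eta=\gamma/(2c+2)$, so that $1-\gamma+c\eta\leq(1-\eta)(1-\gamma/2)$. Write $T_k=T(k,s(k))$ and $\nu_k=\lfloor(1-\eta)\log_2T_k\rfloor$.

Fix any $r$, and consider an $r$-CNF formula with a large number $\nu$ of variables. Let $k\geq2$ be the first integer with $\nu_{k+1}>\nu$. It tends to infinity with $\nu$. By regularity, it can be found in time $2^{o(\nu)}$, and $\xi\nu\leq\nu_k\leq\nu$ for a constant $\xi\in(0,1)$ that does not depend on $r$.

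Try all assignments of $\nu-\nu_k$ of the variables. Decide each remaining formula by Lemma~\ref{lem:reduction} and the assumed algorithm, in time $O(T_k^{1-\gamma+c\eta})=O(2^{(1-\gamma/2)\nu_k})$. The total time is $O(2^{(1-\xi\gamma/2)\nu})$. Since the exponent does not depend on $r$, this contradicts SETH.
\end{proof}

\subsection{$\mathsf W[1]$-hardness}
Theorem~\ref{thm:upper} makes \Fit\ fixed-parameter tractable in $k+s$. Lemma~\ref{lem:sim} also shows that $k$ alone is unlikely to be enough.

\begin{thm}\label{thm:w1}
\Fit\ is $\mathsf W[1]$-hard with respect to the committee size $k$.
\end{thm}

\begin{proof}
We reduce from the $\mathsf W[1]$-hard problem of deciding whether a graph on vertex set $[N]$ has an independent set of size $\kappa\geq2$~\citep{CFK15}. Let $k=2\kappa+1$ and $X=N^2$, and call the $k-1$ variables $u_1,v_1,\dots,u_\kappa,v_\kappa$. Impose $1\leq u_b\leq N$ globally.

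Create an example for every $b\in[\kappa]$ and $i\in[N]$, and consider its sets of size $k-1$ that contain $1$. Attach $u_b\leq i-1$ to the first, $u_b\geq i+1$ to the second, and both $u_b=i$ and $v_b=i^2$ to the third. Forbid the rest. The example with $i=\lfloor u_b\rfloor$ must use its third set. So, the solutions are exactly the points with $u_b\in[N]$ and $v_b=u_b^2$ for all $b$.

For all $b<b'$ and all ordered pairs $(i,i')$ of equal or adjacent vertices, impose globally
\[
(v_b-2iu_b+i^2)+(v_{b'}-2i'u_{b'}+i'^2)\geq1.
\]
The left-hand side is $(u_b-i)^2+(u_{b'}-i')^2$, so this excludes exactly $(u_b,u_{b'})=(i,i')$. The system thus has a solution if and only if the graph has an independent set of size $\kappa$. Lemma~\ref{lem:sim} completes the reduction in time $2^{O(\kappa)}\poly(N)$.
\end{proof}

\section{PAC Learning with $k+1$ Alternatives}\label{sec:pac}
In the PAC model of \citet{CF22}, profiles are drawn independently from an unknown distribution. Each is labelled with the set of {\em all} its winning committees under an unknown rule of the class. With probability at least $1-\delta$, the learner must output a rule of the class that mislabels a random profile with probability at most $\epsilon$. We call such a learner {\em proper}, and we assume that it outputs rational weights.

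\begin{thm}\label{thm:pac}
Assume the randomized Exponential Time Hypothesis. There is a $c>0$ such that no proper learner for sequential Thiele rules runs in time $2^{ck^2}\cdot\poly(n,1/\epsilon)$ on profiles with at most $n$ votes, even when $m=k+1$ and $\delta=1/3$.
\end{thm}

The theorem will follow from the next reduction.

\begin{lemma}\label{lem:unique}
Let $\phi$ be a $3$-CNF formula with $\nu$ variables and $t$ clauses, and let $k=8\lceil\sqrt\nu\rceil+2$. In polynomial time, one can construct a committee $C$ and $t+1$ profiles over $k+1$ alternatives, each with $O(k^4)$ votes, such that $\phi$ is satisfiable if and only if some rule makes $C$ the only winning committee in all these profiles.
\end{lemma}

\begin{proof}
Let $h=\lceil\sqrt\nu\rceil$. By adding unused variables and repeating literals, assume that the variables are $y_{i,b}$ for $i,b\in[h]$ and that every clause has exactly three literals. The alternatives are $z_1,\dots,z_{2h+1}$ together with $H=3h+1$ pairs. The first $3h$ pairs are $\{c^+_{u,b},c^-_{u,b}\}$ for $(u,b)\in[3]\times[h]$, in lexicographic order. The last pair is $\{a,o\}$. Let $C=\Sigma\setminus\{o\}$ and $Z_j=\{z_1,\dots,z_j\}$.

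Profile $P_0$ has, for each $c\in C$, two copies of the vote $\Sigma\setminus\{c\}$ and one vote $\{c\}$. It also has two extra copies of $\{z_1\}$.

\begin{claim}\label{claim:calibrate}
If $C$ is the only winner in $P_0$, then $w_0>0$ and $w_j\leq w_0/2$ for all $j\geq1$. If $w_j<w_0/2$ for all $j\geq1$, then $C$ is the only winner in $P_0$.
\end{claim}

\begin{proof}
For $S\subsetneq C$ and $c\in C\setminus S$, the difference $\Delta_w(S,o,P_0)-\Delta_w(S,c,P_0)$ is $2w_{|S|}-3w_0$ if $c=z_1$ and $2w_{|S|}-w_0$ otherwise. Suppose that $C$ is the only winner. If $w_0=0$, a valid ordering of $C$ forces $w=0$, under which all committees win. So $w_0>0$, the ordering starts with $z_1$, and its later steps give $2w_j\leq w_0$. Conversely, under the strict inequalities, $z_1$ is elected first, and $o$ strictly loses every later step.
\end{proof}

For each clause, we define a profile with three parts. Let $y_{i_u,b_u}$ be the variable of its $u$-th literal. Let $l_u$ be $c^+_{u,b_u}$ if this literal is positive and $c^-_{u,b_u}$ otherwise, and let $\bar l_u$ be the other member of that pair.
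\begin{itemize}
\item Part 1 has, for all $u\in[3]$ and $b\in[h]$, the votes $Z_{h+i_u}\cup\{c^+_{u,b}\}$ and $Z_{h+i_u+1}\cup\{c^-_{u,b}\}$. For each $b'\in[b-1]$, it also has $Z_{b'}\cup\{c^+_{u,b'},c^+_{u,b}\}$ and $Z_{b'}\cup\{c^-_{u,b'},c^-_{u,b}\}$.
\item Part 2 has the votes $\{o,l_u\}$, $\{\bar l_u\}$, and $\{a\}$ for each $u\in[3]$.
\item Let $N=3h(h+1)+10$, which exceeds the number of votes in parts 1 and 2. Part 3 has $N(2H+1)$ copies of each vote $\{z_j\}$, and $N(2H+1-p)$ copies of the $p$-th pair for each $p\in[H]$.
\end{itemize}
This gives $O(h^4)$ votes. We write $d_j=w_j-w_{j+1}$ and identify the signs $\pm$ with $\pm1$.

\begin{claim}\label{claim:run}
Let $w_0>0$ and $w_j\leq w_0/2$ for all $j\geq1$. On a clause profile, every run of the rule first elects all $z_j$ and then one member of each pair, in the order of the pairs. If it has chosen the signs $\chi_1,\dots,\chi_{b-1}$ in the pairs $(u,1),\dots,(u,b-1)$, then at pair $(u,b)$ the score increase of $c^+_{u,b}$ minus that of $c^-_{u,b}$ is
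\begin{equation}\label{eq:bit}
d_{h+i_u}-\sum_{b'<b}\chi_{b'}d_{b'}.
\end{equation}
At the last pair, $o$ ties with $a$ if no $l_u$ has been elected, and it strictly loses otherwise.
\end{claim}

\begin{proof}
Part 3 gives $N(2H+1)w_0$ to an unelected $z_j$. It gives $N(2H+1-p)w_0\geq N(H+1)w_0$ to both members of the $p$-th pair while neither is elected, and at most $NHw_0$ to the remaining member afterwards. Parts 1 and 2 add less than $Nw_0$. This determines the order.

At pair $(u,b)$, the first two votes of part 1 contribute $d_{h+i_u}$ to the difference. The two votes shared with an earlier pair $(u,b')$ contribute $-\chi_{b'}d_{b'}$. The votes shared with later pairs, and parts 2 and 3, contribute equally to both members. At the last pair, only part 2 distinguishes $a$ from $o$. It gives $3w_0$ to $a$. For each $u$, it gives $w_1$ to $o$ if $l_u$ has been elected, and $w_0$ otherwise.
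\end{proof}

Suppose that $w$ makes $C$ the only winner in all profiles. By Claim~\ref{claim:calibrate}, we can apply Claim~\ref{claim:run}. Define signs recursively: $\chi_{i,b}=+1$ if $d_{h+i}-\sum_{b'<b}\chi_{i,b'}d_{b'}\geq0$, and $\chi_{i,b}=-1$ otherwise. Set $y_{i,b}$ to true exactly when $\chi_{i,b}=+1$. On any clause profile, a run that breaks ties within pairs in favour of $+$ chooses sign $\chi_{i_u,b}$ at pair $(u,b)$. If the clause were false, no $l_u$ would be elected before the last pair, and the run could elect $o$. This contradicts uniqueness, so $\phi$ is satisfied.

Conversely, write a satisfying assignment as signs $\chi_{i,b}$. Define $w$ by $w_0=18h$, $w_1=6h$, and
\[
d_b=2^{-b}\ \ (b\in[h]),\qquad d_{h+i}=\sum_{b=1}^h\chi_{i,b}2^{-b}\ \ (i\in[h]),\qquad d_j=0\ \ (j>2h).
\]
As $|d_j|<1$ for $j\geq1$, we have $4h<w_j<8h$ for $j\geq1$. So, $C$ is the only winner in $P_0$. On a clause profile, induction on $b$ shows that~\eqref{eq:bit} equals $\sum_{b'\geq b}\chi_{i_u,b'}2^{-b'}$, which is non-zero and has sign $\chi_{i_u,b}$. Hence, every run elects some $l_u$ before the last pair, and then elects $a$. From then on, each unelected member of $C$ has score increase at least $N(H+2)w_1$, while $o$ has at most $N(H+1)w_1+3w_0$. Since $Nw_1>9w_1=3w_0$, alternative $o$ is never elected.
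\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Given $\phi$, run the learner for its allotted time with $\epsilon=1/(t+2)$. Give it uniformly random profiles from Lemma~\ref{lem:unique}, each labelled $\{C\}$. Accept if it outputs a rule that gives this label to all $t+1$ profiles; dynamic programming over the subsets of $\Sigma$ checks this. If $\phi$ is unsatisfiable, we never accept. Otherwise, the labels come from a rule of the class. A rule with error at most $\epsilon$ is correct on every profile, so we accept with probability at least $2/3$. The total time is $2^{O(c\nu)+o(\nu)}$, which contradicts the hypothesis when $c$ is small.
\end{proof}

The proof uses only $1/\epsilon\leq\poly(k)$, and in this range the order of the exponent is right. Indeed, by the graph dimension bounds of \citet{CF22}, it suffices to find a rule consistent with $s=\poly(k)$ examples. The labels are determined by the signs of at most $s2^mm^2$ linear forms in the $k$ weights. For $m=k+1$, these have $2^{O(k^2)}$ sign patterns, which can be listed by adding one form at a time and solving linear programs. In contrast, there are only $k+1$ committees. So, one linear program of polynomial size finds a consistent ABCS rule, and the same paper's sample bound makes ABCS rules properly learnable in polynomial time.

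\section{Concluding Remarks}\label{sec:conclusion}
Under SETH, we have determined the leading term in the exponent of the time needed to fit sequential Thiele rules, for every regular number of examples. Trying all orderings is essentially optimal for one example, and indeed for any regular $s\leq\ln k$. For many examples, it is much better to guess a skeleton.

Two questions remain. The hard instances of Theorem~\ref{thm:lower} have a number of alternatives that is a small power of $T$. Does the same exponent hold when $m$ is polynomial in $k$? Also, when the labels list all winning committees, Theorem~\ref{thm:pac} identifies the exponent for $m=k+1$ only up to a constant factor. We do not know that constant.

\end{document}
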